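\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\sBP}{\widehat\sigma^{\,t}_{\rm BP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Optimality of Local Belief Propagation beyond Two Communities}
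\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Xu showed that for two equal communities with different expected degrees, local belief propagation misclassifies asymptotically as few vertices as any estimator. We determine how many communities this phenomenon tolerates. Consider $q$ communities with proportions $\pi$ and edge probabilities $(b+\sqrt b\,B_{ij})/n$, where $b$ is large and $B$ is any symmetric matrix for which local statistics tell the communities apart. For three communities of equal or nearly equal size, we prove that the matrix-valued density evolution has a unique fixed point for every such $B$. Local belief propagation is therefore optimal at every signal strength, and the minimum misclassified fraction is the Bayes error of an explicit planar Gaussian mixture. Optimality is exact for all sufficiently large constant $b$. The statement fails for four communities of unequal sizes, and for five or more of any sizes. For general $q$ we give a sufficient condition that involves only the fixed point reached by belief propagation: the residual variance of the difference of any two rows of $B$ is less than $6$. The constant $6$ is best possible. The proofs combine a maximum principle for the linearized density evolution with a dimension-free inequality for third moments.
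\end{abstract}

\section{Introduction}

The stochastic block model \cite{HLL} is the standard testing ground for community detection in statistics, computer science and statistical physics; see \cite{Abbe} for a survey. Each of $n$ vertices carries one of $q$ hidden labels, and edges appear independently with probabilities that depend on the labels. In sparse graphs a positive fraction of mistakes is unavoidable. One would like to know this fraction, and whether belief propagation (BP) attains it \cite{DKMZ}. Rigorous answers are of three kinds.
\begin{itemize}
\item \emph{Two communities.} In the symmetric model, suitably initialized BP is optimal. This was proved at high signal strength in \cite{MNS16,ACGP} and in general in \cite{YP}. For two equal communities with different expected degrees, Mossel and Xu \cite{MX} proved that BP run for a bounded number of rounds, from an uninformative start, is optimal in the limit of large degree.
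\item \emph{More communities, restricted signal strength.} Optimal recovery is known for general models at sufficiently high signal strength \cite{CS}. For the symmetric $q$-community model, uniqueness of the BP fixed point is proved in \cite{GP} outside a window around the Kesten--Stigum threshold.
\item \emph{Detection thresholds under full symmetry.} The Kesten--Stigum threshold is tight for $q=3,4$ at large degree \cite{Sly,MSS}, and for $q=3$ at every degree \cite{OAI}. On trees it is not tight for $q\ge5$ \cite{Sly}.
\end{itemize}

To our knowledge, no published result gives optimality at all signal strengths for a model with more than two communities and general connectivity. There is a basic obstacle. At large degree the state of BP is a $(q-1)\times(q-1)$ matrix, which evolves by a nonlinear map called density evolution. For $q=2$ the state is a number, and \cite{MX} deduce uniqueness of the fixed point from concavity. For $q\geq 3$ the state need not commute with the connectivity matrix, that matrix may be indefinite, and there is no symmetry to reduce the dimension.

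We work in the regime of \cite{MX}, with any number of communities. The proportions are $\pi$, and the edge probabilities are $W_{ij}/n$ with
\begin{align}
W_{ij}=b+\sqrt b\,B_{ij} \label{eq:model}
\end{align}
for a fixed symmetric matrix $B$. Either $b$ is a large constant, or
\begin{align}
b\to\infty,\qquad b=n^{o(1)}. \label{eq:regime}
\end{align}
We assume that $B$ is \emph{separating} (Definition \ref{def:sep}). This holds whenever the expected degrees are distinct, and without it some two communities look identical to every local algorithm. We prove three results.
\begin{itemize}
\item For $q=3$ and $\pi$ in a fixed neighborhood of the uniform vector, local BP is optimal for \emph{every} separating $B$, whether assortative, disassortative or mixed.
\item For every $q$ and $\pi$, local BP is optimal if a quantity $\gamma$, computed at the fixed point that BP itself reaches, is less than $6$. No larger constant works.
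\item If $q=4$ and $\pi$ is not uniform, or if $q\ge5$, local BP is strictly suboptimal for some separating $B$.
\end{itemize}
Thus three is the largest number of communities for which the theorem of \cite{MX} holds on an open set of proportions. For $q\ge4$, the one case we leave undecided is that of four exactly equal communities.

The reduction to trees and the Gaussian approximation follow \cite{MNS15,MX}. The passage to constant degree is a contraction argument in the spirit of \cite{MNS16,ACGP}. The new part is the proof of uniqueness, which is outlined in Section \ref{sec:ideas}.

\paragraph*{Related predictions}
Matrix-valued density evolution appears in \cite{LKZ}. Reeves, Mayya and Volfovsky \cite{RMV}, building on \cite{LM}, express the mutual information of degree-balanced models as a variational problem over the same matrices. Their experiments show BP matching their formulas for three equal communities, and we use their theorem for our converse. Zhang, Moore and Newman \cite{ZMN} predicted by the cavity method that the planted partition model with at most four unequal groups has no phase transition. Our results confirm this at large degree for three groups of distinct, nearly equal sizes. The critical proportion $1/2-1/\sqrt{12}$ for two communities, and the expansion at the uninformative fixed point that locates it, are well known \cite{CLM,RSZ}. That expansion is local and does not exclude distant fixed points.

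\section{Model and Main Results}

Fix $q\ge2$, a probability vector $\pi\in\R^q$ with positive entries, and a symmetric $q\times q$ matrix $B$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d.\ with law $\pi$. Given the labels, each pair $\{v,w\}$ is an edge of $G$ independently with probability $W_{\sigma_v\sigma_w}/n$. The parameters are known, and $b$ is large enough that $W$ has positive entries.

\begin{definition}
The misclassified fraction of an estimator $\widehat\sigma=\widehat\sigma(G)$ is
$p_G(\widehat\sigma)=\frac1n\sum_v\mathbb P\{\widehat\sigma_v\ne\sigma_v\}$.
Its minimum over all estimators is denoted by $p_G^*$.
\end{definition}

\begin{definition}\label{def:sep}
A partition of $[q]$ is \emph{equitable} if $\sum_{k\in J}\pi_kB_{ik}=\sum_{k\in J}\pi_kB_{jk}$ for every class $J$ and all $i,j$ in a common class. The matrix $B$ is \emph{separating} if the only equitable partition is the partition into singletons.
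\end{definition}

If the entries of $B\pi$ are distinct, then $B$ is separating. If $i$ and $j$ share a class of an equitable partition, induction on the radius shows that the limiting unlabeled neighborhoods of vertices with labels $i$ and $j$ have the same law.

\subsection{Local Belief Propagation Algorithm}

For probability vectors $m_1,\dots,m_k$, define the probability vector $F(m_1,\dots,m_k)$ by
\begin{align}
F(m_1,\dots,m_k)_i\ \propto\ \pi_i\,e^{-(W\pi)_i}\prod_{l=1}^k(Wm_l)_i. \label{eq:F}
\end{align}
The estimator $\sBP$ is computed as follows.
\begin{enumerate}
\item Set $m^0_{v\to w}=\pi$ on every directed edge.
\item For $s=1,\dots,t-1$, set $m^s_{v\to w}=F(m^{s-1}_{x\to v}:x\in\partial v\setminus\{w\})$.
\item Label $v$ by a largest coordinate of $F(m^{t-1}_{x\to v}:x\in\partial v)$.
\end{enumerate}
Here $\partial v$ is the set of neighbors of $v$. For fixed $q$ and $t$, the running time is linear in the size of $G$.

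\subsection{Main Results}

Let $H=\one^\perp\subset\R^q$, let $\Pi$ be the orthogonal projection onto $H$, and let $d_{ij}=e_i-e_j$. For a probability vector $p$, put
\[
C(p)=\diag(p)-pp^\top=\sum_{i<j}p_ip_j\,d_{ij}d_{ij}^\top .
\]
Set $\Sigma=C(\pi)$, $A=\Pi B\Pi$ and $u=\Pi B\pi$. Symmetric matrices that annihilate $\one$ are regarded as operators on $H$. Inverses, the identity $I$ and the semidefinite order all refer to $H$.

For $Q\succeq0$, consider the Gaussian channel
\[
Y=Q^{1/2}e_\tau+Z,\qquad \tau\sim\pi,\qquad Z\text{ standard normal in }H .
\]
Let $P$ be the posterior law of $\tau$ given $Y$, write $C=C(P)$, and let $\E_Q$ denote expectation in this channel. Define
\[
V(Q)=\E_QC,\qquad M(Q)=\Cov(P)=\Sigma-V(Q),\qquad \err(Q)=1-\E_Q\max_iP_i .
\]
\emph{Density evolution} is the map
\begin{align}
\Theta(N)=M(Q_N),\qquad Q_N=ANA+uu^\top, \label{eq:DE}
\end{align}
on $\calK=\{N:0\preceq N\preceq\Sigma\}$. It is continuous and order preserving (Lemma \ref{lmm:deriv}). Hence $\Theta^t(0)$ increases to the smallest fixed point $\underline N$, and $\Theta^t(\Sigma)$ decreases to the largest one. Finally, let
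\begin{align}
\gamma=\max_{i,j}\ \E_{Q_{\underline N}}\Var\big(B_{i\tau}-B_{j\tau}\mid Y\big)
=\max_{i,j}\ d_{ij}^\top A\,V(Q_{\underline N})\,A\,d_{ij}. \label{eq:gamma}
\end{align}

\begin{theorem}[Any number of communities]\label{thm:six}
Suppose that $B$ is separating and $\gamma<6$. Then the following hold.
\begin{enumerate}
\item[(a)] The map $\Theta$ has a unique fixed point $N^*$.
\item[(b)] In the regime \eqref{eq:regime},
\[
\lim_{t\to\infty}\lim_{n\to\infty}p_G(\sBP)=\lim_{n\to\infty}p_G^*=\err(Q_{N^*}).
\]
\item[(c)] There are $b_0,K,c>0$, depending on $\pi$ and $B$, such that for every constant $b\ge b_0$ and every $t\geq1$, the limits below exist and
\[
0\le\lim_{n\to\infty}p_G(\sBP)-\lim_{n\to\infty}p_G^*\le Ke^{-ct}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Three communities]\label{thm:three}
There is an absolute constant $\epsilon_0>0$ with the following property. If $q=3$ and $\max_i|\pi_i-1/3|\le\epsilon_0$, then (a), (b) and (c) hold for every separating $B$.
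\end{theorem}

\begin{theorem}[Converse]\label{thm:converse}
If $\sum_i1/\pi_i>5q-4$, then there is a matrix $B$, with $B\pi$ having distinct entries, such that in the regime \eqref{eq:regime},
\[
\limsup_{n\to\infty}p_G^*<\lim_{t\to\infty}\lim_{n\to\infty}p_G(\sBP).
\]
\end{theorem}

Since $V\preceq\Sigma$, Theorem \ref{thm:six} applies whenever $\Var_{\tau\sim\pi}(B_{i\tau}-B_{j\tau})<6$ for all $i,j$. Lemma \ref{lmm:linear} below gives a second bound, valid for every separating $B$:
\begin{align}
\gamma\le\max_{i\ne j}d_{ij}^\top\Sigma^{-1}d_{ij}=\max_{i\ne j}\Big(\frac1{\pi_i}+\frac1{\pi_j}\Big). \label{eq:gammabound}
\end{align}
For $q=2$, Theorem \ref{thm:converse} applies as soon as the right-hand side exceeds $6$. So the constant in Theorem \ref{thm:six} cannot be increased. Since $\sum_i1/\pi_i\ge q^2$, with equality only for uniform $\pi$, we obtain the following.

\begin{corollary}
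Call $\pi$ \emph{good} if $\lim_t\lim_np_G(\sBP)=\lim_np_G^*$ in the regime \eqref{eq:regime} for every separating $B$. The set of good vectors has nonempty interior if and only if $q\le3$. For $q=4$ it contains at most the uniform vector, and for $q\ge5$ it is empty.
\end{corollary}

As an illustration, Theorem \ref{thm:six} implies Conjecture 2.4 of \cite{MX}. The conjecture asserts (a) for $q=2$, $B=\diag(\mu,\mu)$ and $\pi_1\ne\pi_2$. We may assume $\mu\ne0$. Operators on $H$ are now scalars, and $V\le\Sigma<1/2$. At a fixed point $Q=\mu^2(1/2-V)$, while \eqref{eq:affine} below gives $Q\le1/V-2$. Hence $\gamma=2\mu^2V\le4$.

\subsection{Proof Ideas}\label{sec:ideas}

The error of local BP and an oracle lower bound are governed by the smallest and the largest fixed point of $\Theta$. We show that these coincide by proving that the derivative of $\Theta$ has spectral radius $r(N)<1$ whenever $\Theta(N)\preceq N$.
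\begin{itemize}
\item Maximize $r$ over such $N$. If the maximum is at least one, then decreasing $N$ along the Perron eigenvector preserves the constraint to first order. So this move cannot increase $r$. This says that the third moments of the posterior are large compared with its second moments.
\item The eigenvalue equation and a matrix Cauchy--Schwarz inequality give a lower bound on the second moments. A geometric inequality gives an upper bound on the third moments. When $\gamma<6$, these bounds contradict the first step.
\end{itemize}
For three equal communities, \eqref{eq:gammabound} is exactly $6$. An analysis of the equality cases and of the strong-signal limits then gives Theorem \ref{thm:three}.

\subsection{Open Problems}

Four equal communities lie exactly on the boundary of Theorem \ref{thm:converse}, while \eqref{eq:gammabound} gives only $\gamma\le8$. We expect this vector to be good, but we have no proof. Our $\epsilon_0$ comes from compactness and is not explicit, and the full set of good vectors for $q=3$ is unknown. We also do not know whether Theorem \ref{thm:three} holds at all degrees.

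\subsection{Notation and Organization of the Paper}

For $Q\succeq0$ we write $D_{ij}=d_{ij}^\top Qd_{ij}$, the squared distance between two means of the channel. For $\Gamma\succeq0$ we write $\diam\Gamma=\max_{i,j}d_{ij}^\top\Gamma d_{ij}$. Symmetric matrices carry the inner product $\langle X,X'\rangle=\tr(XX')$.

Section \ref{sec:tree} treats the tree model. Section \ref{sec:DE} proves Theorems \ref{thm:six} and \ref{thm:three}, and Section \ref{sec:converse} proves Theorem \ref{thm:converse}. The supporting lemmas are proved in Appendix \ref{app}.

\section{Inference Problems on the Galton--Watson Tree}\label{sec:tree}

\begin{definition}
The root of the tree $\calT$ has a label $\tau\sim\pi$. Independently for each $j$, a vertex with label $i$ has $\mathrm{Pois}(\pi_jW_{ij})$ children with label $j$. Let $m_t$ be the posterior law of $\tau$ given the unlabeled tree down to depth $t$. Let $\overline m_t$ be the posterior when the labels at depth $t$ are also revealed.
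\end{definition}

Thus $m_0=\pi$, $\overline m_0=e_\tau$ and $\E[\overline m_t\mid m_t]=m_t$. The matrix $\Cov(m_t)$ increases with $t$. By the Markov property, $\Cov(\overline m_t)$ decreases.

Suppose that each child of the root is observed through an experiment whose posterior has law $\mu$, necessarily of mean $\pi$. Given $\tau=i$, the posteriors of the children form a Poisson process with intensity
\begin{align}
(Wm)_i\,\mu(dm), \label{eq:intensity}
\end{align}
of total mass $(W\pi)_i$. By Bayes' rule, the posterior of the root is the function \eqref{eq:F} of these points. Denote its law by $\BP_b(\mu)$. The laws of $m_t$ and of $\overline m_t$ both evolve under $\BP_b$.

\subsection{Connection between the Graph and the Tree}

\begin{lemma}\label{lmm:sandwich}
Fix $t\ge1$, and let $b$ be constant or satisfy \eqref{eq:regime}. Then
\[
p_G(\sBP)=1-\E\max_im_t(i)+o(1),\qquad p_G^*\ge1-\E\max_i\overline m_t(i)-o(1).
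\]
\end{lemma}

\begin{lemma}\label{lmm:gauss}
Let $\phi$ be continuous on the simplex. As $b\to\infty$, uniformly over laws $\mu$ of mean $\pi$,
\[
\int\phi\,d\BP_b(\mu)-\E_{Q_{\Cov(\mu)}}\phi(P)\to0 .
\]
\end{lemma}

By induction, $\Cov(m_t)\to\Theta^t(0)$ and $\Cov(\overline m_t)\to\Theta^t(\Sigma)$ as $b\to\infty$. In the regime \eqref{eq:regime}, the two lemmas therefore give
\begin{align}
\lim_{n\to\infty}p_G(\sBP)=\err\big(Q_{\Theta^{t-1}(0)}\big),\qquad
\liminf_{n\to\infty}p_G^*\ge\err\big(Q_{\Theta^{t-1}(\Sigma)}\big). \label{eq:bounds}
\end{align}

\section{Gaussian Density Evolution}\label{sec:DE}

For a probability vector $p$ and $\delta\succeq0$, consider the centered random vector $x=\delta^{1/2}(e_i-p)$ with $i\sim p$. Its covariance and the squared norm of its third moment are
\[
S=\delta^{1/2}C(p)\delta^{1/2},\qquad
T=\sum_{k,l,m}(\E x_kx_lx_m)^2=\sum_{i,j}p_ip_j\big((e_i-p)^\top\delta(e_j-p)\big)^3 .
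\]
Both $T$ and $\tr S^3=\tr(C(p)\delta)^3$ are polynomials in $(p,\delta)$. Evaluating them at $p=P$, define
\[
\kappa(Q,\delta)=\E_Q\big[T-2\tr S^3\big].
\]

\begin{lemma}\label{lmm:deriv}
For a polynomial $\phi$, the quantity $\E_Q\phi(P)$ is continuous in $(\pi,Q)$. Along any segment $Q+s\delta$ in the semidefinite cone,
\[
\frac{d}{ds}\E_{Q+s\delta}\,\phi(P)=\frac12\,\E_{Q+s\delta}\tr\big(\nabla^2\phi(P)\,C\delta C\big).
\]
In particular, $\frac{d}{ds}M(Q+s\delta)=\E_{Q+s\delta}[C\delta C]$. If $\delta\succeq0$, then
$\frac{d}{ds}\E_{Q+s\delta}\tr(C\delta)^2=\kappa(Q+s\delta,\delta)$.
\end{lemma}

Iterating the lemma shows that $\Theta$ is smooth on $\{N\succ0\}$. Its derivative is
\[
L_N(X)=\E_{Q_N}[C\,AXA\,C].
\]
For $N\in\calK$, let $r(N)$ be the spectral radius of $L_N$. This operator preserves the semidefinite cone. By the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}, it has a nonzero eigenvector $X\succeq0$ with eigenvalue $r(N)$.

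\begin{lemma}\label{lmm:finite}
If $\Theta$ has a unique fixed point $N^*$ and $r(N^*)<1$, then conclusions (b) and (c) of Theorem \ref{thm:six} hold.
\end{lemma}

\subsection{A Maximum Principle}

Let $\Omega=\{N\in\calK:\Theta(N)\preceq N\}$. This set is compact. By monotonicity, $N\succeq\underline N$ for every $N\in\Omega$.

\begin{lemma}\label{lmm:sep}
If $B$ is separating, then $N\succeq\Theta(N)\succ0$ for every $N\in\Omega$.
\end{lemma}

\begin{proof}
Consider the channel with $Q=Q_N$, and put $i$ and $j$ in one class if $D_{ij}=0$. For such a pair,
\[
0=d_{ij}^\top Q_Nd_{ij}\ge d_{ij}^\top Q_{\Theta(N)}d_{ij}=\E_Q(d_{ij}^\top BP)^2 .
\]
Let $\varphi_k$ be the density of $Y$ given $\tau=k$. Since $P_k\propto\pi_k\varphi_k(Y)$, we get $\sum_k\pi_k(B_{ik}-B_{jk})\varphi_k\equiv0$. Distinct translates of the Gaussian density are linearly independent, so the partition is equitable. Hence the $q$ means are distinct.

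Now suppose that $f\in H$ and $f^\top\Theta(N)f=0$. Then $f^\top P$ equals a constant $c$, so $\sum_k\pi_k(f_k-c)\varphi_k\equiv0$. It follows that $f=c\one$, and hence $f=0$.
\end{proof}

\begin{definition}
A \emph{critical pair} consists of $N\in\Omega$ and a nonzero $X\succeq0$ such that
\[
L_N(X)=rX\ \text{ for some }r\ge1,\qquad\text{and}\qquad\kappa(Q_N,AXA)\ge0 .
\]
\end{definition}

\begin{lemma}\label{lmm:max}
If $B$ is separating and there is no critical pair, then $r(N)<1$ on $\Omega$, and $\Theta$ has a unique fixed point.
\end{lemma}

\begin{proof}
\emph{Step 1: variation of $r$.} Write $L_N=\calE\calA$, where $\calA(X)=AXA$ and $\calE(\delta)=\E_{Q_N}[C\delta C]$. Both operators are self-adjoint, and $\calE$ is positive definite because $C\succ0$ almost surely. The operator $\calA\calE$ has the same spectrum as $L_N$ and is self-adjoint for the inner product $\langle\cdot,\calE\,\cdot\rangle$. Its largest eigenvalue is $r(N)$, so
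\begin{align}
r(N)=\max_{\delta\ne0}\frac{\langle\calE\delta,\calA\calE\delta\rangle}{\langle\delta,\calE\delta\rangle}. \label{eq:rayleigh}
\end{align}
Suppose that $N\succ0$ and $r=r(N)>0$, with Perron eigenvector $X$. Then $\delta=AXA$ is nonzero and satisfies $\calA\calE\delta=r\delta$. Replacing $N$ by $N-sX$ replaces $Q_N$ by $Q_N-s\delta$. Let $\calE'$ be the derivative of $\calE$ at $s=0$. With $\delta$ held fixed, the quotient in \eqref{eq:rayleigh} has derivative
\[
\frac{2\langle\calE'\delta,r\delta\rangle-r\langle\delta,\calE'\delta\rangle}{\langle\delta,\calE\delta\rangle}
=-\frac{r\,\kappa(Q_N,\delta)}{\langle\delta,\calE\delta\rangle},
\]
by Lemma \ref{lmm:deriv}. So if $\kappa(Q_N,\delta)<0$, there is $c>0$ such that $r(N-sX)\ge r(N)+cs$ for small $s>0$.

\emph{Step 2: stability.} Suppose that $r\ge1$ somewhere on $\Omega$. Let
\[
v(N)=\max\{0,\lambda_{\max}(\Theta(N)-N)\},
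\]
and let $N_k$ maximize the continuous function $r-kv$ on $\calK$. Then $r(N_k)\ge1$ and $v(N_k)\to0$. Let $X_k$ be a Perron eigenvector at $N_k$ with trace one. Along a subsequence, $(N_k,X_k)\to(N,X)$, where $N\in\Omega$, $L_N(X)=r(N)X$ and $r(N)\ge1$.

We have $N\succ0$ by Lemma \ref{lmm:sep}, and $\kappa(Q_N,AXA)<0$ because the pair is not critical. Both strict inequalities hold at $(N_k,X_k)$ for large $k$. Fix such a $k$. For small $s>0$, the matrix $N_k-sX_k$ lies in $\calK$, and
\[
\Theta(N_k-sX_k)-(N_k-sX_k)=\Theta(N_k)-N_k-s\big(r(N_k)-1\big)X_k+O(s^2).
\]
So $v$ increases by at most $O(s^2)$, while $r$ increases by at least $cs$ by Step 1. This contradicts the choice of $N_k$.

\emph{Step 3: uniqueness.} For $s\in[0,1]$, consider the equation
\[
N=(1-s)\Theta(N)+s\Sigma,\qquad N\succeq0 .
\]
Every solution lies in the compact set $\Omega$. So it is positive definite, and the Jacobian $\mathrm{Id}-(1-s)L_N$ is invertible there. By the implicit function theorem and compactness, the number of solutions is finite and locally constant in $s$. It equals one at $s=1$, and hence also at $s=0$.
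\end{proof}

\subsection{Second and Third Moments of the Posterior}

Critical pairs are excluded by the next two lemmas. The first is an inequality of Kadison--Schwarz type \cite{Kad}.

\begin{lemma}\label{lmm:schwarz}
Let $X\succeq0$ and $\delta=AXA$ satisfy $\E_Q[C\delta C]=rX$ with $r\ge1$. If $\Gamma\succ0$ and $\Gamma\succeq AV(Q)A$, then
\[
\E_Q\tr(C\delta C\delta\,\Gamma^{-1}\delta)\le\E_Q\tr S^3 .
\]
\end{lemma}

\begin{proof}
Let $U=C^{1/2}(\delta CA-rA\Gamma^{-1}\delta)$. Since $A\,\E_Q[C\delta C]\,A=r\delta$ and $AV(Q)A\preceq\Gamma$,
\[
0\preceq\E_QU^\top U\preceq A\,\E_Q[C\delta C\delta C]\,A-r^2\delta\Gamma^{-1}\delta .
\]
Taking the inner product with $X$ gives
\[
\E_Q\tr(C\delta)^3\ge r^2\tr(X\delta\Gamma^{-1}\delta)=r\,\E_Q\tr(C\delta C\delta\Gamma^{-1}\delta).
\]
The last trace is nonnegative and $r\ge1$.
\end{proof}

The second lemma extends a relation between the variance, third moment and range of a real random variable to any dimension, with no loss in the constant. Its first step is a vector form of Pearson's inequality. See \cite{SKSK} for scalar inequalities of this kind.

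\begin{lemma}\label{lmm:third}
Let $p$ have positive entries, and let $C=C(p)$, $\delta\succeq0$ and $\Gamma\succ0$. Then
\[
T+4\tr S^3\le\diam\Gamma\cdot\tr(C\delta C\delta\,\Gamma^{-1}\delta).
\]
The inequality is strict if $q=3$, $\Gamma=I$ and $\delta\ne0$.
\end{lemma}

\begin{proof}
The vector $x$ lies in the range of $S$. Choose an orthonormal eigenbasis of this range, with eigenvalues $\lambda_k>0$, and let $z=S^{1/4}x$. The random variables $1$ and $x_m/\sqrt{\lambda_m}$ are orthonormal. Apply Bessel's inequality to each product $z_kz_l$ and sum:
\begin{align}
\E|z|^4\ge\sum_k\lambda_k^3+\sum_{k,l,m}\frac{\sqrt{\lambda_k\lambda_l}}{\lambda_m}(\E x_kx_lx_m)^2\ge\tr S^3+T. \label{eq:bessel}
\end{align}
For the last step, average the weight $\sqrt{\lambda_k\lambda_l}/\lambda_m$ over the three cyclic shifts of $(k,l,m)$. The three weights have product one, so their mean is at least one.

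Let $z'$ be an independent copy of $z$. Since $z$ is centered and has covariance $S^{3/2}$,
\begin{align}
\tfrac12\E|z-z'|^4=\E|z|^4+(\tr S^{3/2})^2+2\tr S^3\ge T+4\tr S^3. \label{eq:fourth}
\end{align}
Now $|z-z'|^2=d^\top Jd$, where $J=\delta^{1/2}S^{1/2}\delta^{1/2}$ and $d=d_{ij}$ for independent $i,j\sim p$. By Cauchy--Schwarz,
\begin{align}
(d^\top Jd)^2\le(d^\top\Gamma d)\,(d^\top J\Gamma^{-1}Jd). \label{eq:cs}
\end{align}
We have $\frac12\E dd^\top=C$ and $JCJ=\delta^{1/2}S^2\delta^{1/2}=\delta C\delta C\delta$. So the left side of \eqref{eq:fourth} is at most $\diam\Gamma\cdot\tr(\Gamma^{-1}\delta C\delta C\delta)$, as required.

Finally, let $q=3$ and $\Gamma=I$. If $\delta$ has rank two, then $(\tr S^{3/2})^2>\tr S^3$, so \eqref{eq:fourth} is strict. If $\delta$ has rank one, so does $J$. Equality in \eqref{eq:cs} for all pairs would make $d_{12},d_{13},d_{23}$ eigenvectors of $J$. Then $J$ would be scalar on the plane $H$, which is impossible in rank one.
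\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:six}]
Let $\Gamma=AV(Q_{\underline N})A+\eta I$, with $\eta>0$ so small that $\diam\Gamma=\gamma+2\eta<6$. Suppose that $(N,X)$ is a critical pair, and let $\delta=AXA$. The eigenvalue equation shows that $\delta\ne0$. Since $N\succeq\underline N$ and $V$ is decreasing, $\Gamma\succeq AV(Q_N)A$. Lemmas \ref{lmm:third} and \ref{lmm:schwarz} give
\[
\kappa(Q_N,\delta)=\E_{Q_N}[T+4\tr S^3]-6\,\E_{Q_N}\tr S^3\le(\diam\Gamma-6)\,\E_{Q_N}\tr S^3<0 .
\]
This is a contradiction. The theorem follows from Lemmas \ref{lmm:max} and \ref{lmm:finite}.
\end{proof}

\subsection{Three Communities}

The best affine estimator of $e_\tau$ from $Y$ has error covariance $(\Sigma^{-1}+Q)^{-1}$. Hence $0\prec V(Q)\preceq(\Sigma^{-1}+Q)^{-1}$, that is,
\begin{align}
Q\preceq V(Q)^{-1}-\Sigma^{-1}. \label{eq:affine}
\end{align}
This yields a bound that is uniform in $A$. Note that $A$ need not be definite, nor commute with $Q$.

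\begin{lemma}\label{lmm:linear}
If $M(Q)\succ0$ and $AM(Q)A\preceq Q$, then
\[
AV(Q)A\preceq\Sigma^{-1}\qquad\text{and}\qquad A\Sigma A\preceq Q+\Sigma^{-1}.
\]
The hypotheses hold for $Q=Q_N$ when $B$ is separating and $N\in\Omega$.
\end{lemma}

\begin{proof}
Put $\widetilde V=\Sigma^{-1/2}V(Q)\Sigma^{-1/2}$ and $\widetilde A=\Sigma^{1/2}A\Sigma^{1/2}$. Then $0\prec\widetilde V\prec I$, and \eqref{eq:affine} gives $\widetilde A(I-\widetilde V)\widetilde A\preceq\widetilde V^{-1}-I$. With $U=\widetilde V^{1/2}\widetilde A$, this reads
\[
\widetilde V^{-1/2}(UU^\top-I)\widetilde V^{-1/2}\preceq U^\top U-I .
\]
Let $s$ be the largest eigenvalue of $UU^\top$, and let $y$ be a corresponding unit eigenvector. Then $s$ is also the largest eigenvalue of $U^\top U$. Evaluating both sides at $\widetilde V^{1/2}y$ gives $s-1\le(s-1)\,y^\top\widetilde Vy$. As $y^\top\widetilde Vy<1$, we conclude that $s\le1$. This is the first inequality. Adding $AM(Q)A\preceq Q$ gives the second. The last assertion follows from Lemma \ref{lmm:sep}.
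\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
By Lemmas \ref{lmm:max} and \ref{lmm:finite}, it suffices to exclude critical pairs. Suppose that there is a sequence of separating models, each with a critical pair $(N,X)$, along which $\pi\to(1/3,1/3,1/3)$. We suppress the index of the sequence and pass to subsequences freely. Write $Q=Q_N$ and $\delta=AXA$, and scale $X$ so that $\tr\delta=1$. We may assume that $\delta\to\delta_\infty$ and that each $D_{ij}$ converges in $[0,\infty]$. We show that $\kappa(Q,\delta)$ has a negative limit, which is a contradiction.

\emph{Case 1: all $D_{ij}$ are bounded.} Then $Q\to Q_\infty$. By Lemma \ref{lmm:linear}, we may apply Lemma \ref{lmm:schwarz} with $\Gamma=\Sigma^{-1}$. Since $\Sigma\to I/3$, the limiting channel satisfies
\[
\E_{Q_\infty}\tr(C\delta_\infty C\delta_\infty^2)\le3\,\E_{Q_\infty}\tr S^3 .
\]
Its posterior has positive entries, and $\diam I=2$. The strict form of Lemma \ref{lmm:third} gives $\E_{Q_\infty}[T+4\tr S^3]<6\,\E_{Q_\infty}\tr S^3$. Thus $\kappa(Q_\infty,\delta_\infty)<0$.

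\emph{Case 2: some $D_{ij}$ diverges.} The numbers $\sqrt{D_{ij}}$ obey the triangle inequality, so after relabeling we have $D_{13},D_{23}\to\infty$. A Gaussian integral gives
\[
\E_Q\sqrt{P_iP_j}=\sqrt{\pi_i\pi_j}\,e^{-D_{ij}/8}.
\]
The second inequality of Lemma \ref{lmm:linear} gives $|Ad_{ij}|^2\le K(1+D_{ij})$, with $K$ constant along the sequence. Take the trace in $r\delta=A\,\E_Q[C\delta C]\,A$ and expand $C=\sum_{i<j}P_iP_jd_{ij}d_{ij}^\top$:
\[
1\le\E_Q\|\delta^{1/2}CA\|_F^2\le3K\sum_{i<j}(d_{ij}^\top\delta d_{ij})(1+D_{ij})e^{-D_{ij}/8}.
\]
The terms for the pairs $13$ and $23$ tend to zero. Therefore $D_{12}\to D<\infty$, and $a:=d_{12}^\top\delta_\infty d_{12}>0$.

Since $\E_Q[P_3(1-P_3)]\to0$, we have $P_3-\one_{\{\tau=3\}}\to0$ in probability. So the limiting posterior is $e_3$ with probability $1/3$. With probability $2/3$ it is $(p,1-p,0)$, where $\ell=\log\frac p{1-p}$ has law $\frac12\calN(D/2,D)+\frac12\calN(-D/2,D)$. Put $y=p(1-p)=1/(4\cosh^2(\ell/2))$. At $(p,1-p,0)$ we have $\tr S^3=a^3y^3$ and $T=a^3y^2(1-4y)$. At $e_3$ both vanish. Hence
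\[
\kappa(Q,\delta)\to-\tfrac23a^3\,\E[y^2(6y-1)].
\]
If $D=0$, then $y=1/4$ and the limit is negative. If $D>0$, the density of $\ell$ is proportional to $y^{-1/2}e^{-\ell^2/2D}$. The function $y^{3/2}(6y-1)$ is positive for $|\ell|<\ell_0$ and negative for $|\ell|>\ell_0$, for some $\ell_0$. Using $dp=y\,d\ell$, we get
\[
\int_{\R} y^{3/2}(6y-1)e^{-\ell^2/2D}\,d\ell
\ge e^{-\ell_0^2/2D}\int_0^1(6y^{3/2}-y^{1/2})\,dp .
\]
The beta integral gives $\int_0^1y^{3/2}dp=\frac3{16}\int_0^1y^{1/2}dp$, so the right side is positive. The limit of $\kappa(Q,\delta)$ is again negative.
\end{proof}

\section{Suboptimality of Local Belief Propagation}\label{sec:converse}

We start from a degree-balanced model that carries information below the Kesten--Stigum threshold, and then make its degrees slightly unequal. For $\lambda>0$, let
\[
B^0=\sqrt\lambda\,\big(\diag(\pi)^{-1}-\one\one^\top\big).
\]
Then $B^0\pi=0$ and $\Pi B^0\Pi=\sqrt\lambda\,\Sigma^{-1}$. The variable $B^0_{\sigma_1\sigma_2}$ has mean zero and variance $\lambda(q-1)$. Let $\iota(s)$ be the mutual information between $\tau$ and $Y$ when $Q=s\Sigma^{-1}$.

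We use the following consequence of \cite[Theorem 1]{RMV}. If $b\to\infty$, $n-b\to\infty$ and $B=\sqrt{1-b/n}\,B^0$, then for every $s\ge0$,
\begin{align}
\limsup_{n\to\infty}\frac1nI(\sigma;G)\le\iota(s)+\frac{(q-1)(\lambda-s)^2}{4\lambda}. \label{eq:rmv}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
\emph{Step 1: the model.} The I-MMSE identity \cite[Eq.~(9)]{RMV} states that $\iota'(s)=\frac12\tr(\Sigma^{-1}V(s\Sigma^{-1}))$. By Lemma \ref{lmm:deriv},
\[
\iota(s)=(q-1)\Big(\frac s2-\frac{s^2}4\Big)-\frac{\kappa(0,\Sigma^{-1})}{12}s^3+O(s^4).
\]
Since $(e_i-\pi)^\top\Sigma^{-1}(e_j-\pi)=\one_{\{i=j\}}/\pi_i-1$, we find
\[
\kappa(0,\Sigma^{-1})=\Big(\sum_i\frac1{\pi_i}-3q+2\Big)-2(q-1)>0 .
\]
So at $\lambda=1$ and small $s>0$, the bound \eqref{eq:rmv} is less than $(q-1)/4$. Fix $\lambda<1$ and $c>0$ for which it is at most $(\lambda(q-1)-2c)/4$. Take
\[
B=B^0+\eta(g\one^\top+\one g^\top),
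\]
where $g$ has distinct entries and $\eta>0$ is small. Then $B\pi$ has distinct entries, $A=\sqrt\lambda\,\Sigma^{-1}$ and $u=\eta\Pi g$.

\emph{Step 2: local BP is almost uninformative.} At $\eta=0$ we have $\Theta(\epsilon\Sigma)=\lambda\epsilon\Sigma+O(\epsilon^2)\prec\epsilon\Sigma$ for every small $\epsilon>0$. This inequality persists for small $\eta$, and it implies $\underline N\preceq\epsilon\Sigma$. By \eqref{eq:bounds}, the limiting error of local BP is $\err(Q_{\underline N})$. It therefore tends to $\err(0)$ as $\eta\to0$.

\emph{Step 3: a posterior sample is informative.} Let $G_{vw}$ be an edge indicator, and let $O$ be any collection of other edge indicators. A second-order expansion of the binary entropy gives, uniformly,
\begin{align}
I(\sigma;G_{vw}\mid O)=\frac1{2n}\big(\E\Var(B_{\sigma_v\sigma_w}\mid O)+o(1)\big). \label{eq:pair}
\end{align}
This holds whichever matrices were used to generate $O$. Change the matrix from $\sqrt{1-b/n}\,B^0$ to $B$ one pair at a time, applying \eqref{eq:pair} with $O$ consisting of all the other pairs. In total, $I(\sigma;G)/n$ changes by $O(\eta)+o(1)$. The chain rule and \eqref{eq:pair} also give
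\[
\frac4nI(\sigma;G)\ge\E\Var(B_{\sigma_1\sigma_2}\mid G)-o(1).
\]
So for small $\eta$ and large $n$, we have $\E\big(\E[B^0_{\sigma_1\sigma_2}\mid G]\big)^2\ge c$.

Draw $\sigma'$ from the posterior given $G$, and let $R_{ik}$ be the fraction of vertices with $\sigma_v=i$ and $\sigma'_v=k$. Both marginals of $R$ converge to $\pi$ in probability. The last inequality says that $\E\tr(R^\top B^0RB^0)\ge c-o(1)$. Since $B^0\pi=0$, it follows that
\begin{align}
\liminf_{n\to\infty}\E\|R-\pi\pi^\top\|_F^2\ge c', \label{eq:overlap}
\end{align}
where $c'>0$ does not depend on $\eta$.

\emph{Step 4: a better estimator.} Set aside $\lfloor\sqrt n\rfloor$ vertices, and construct $\sigma'$ and $R$ from the graph on the others. This rescales $b$ and $B$ by $1+o(1)$, which does not affect Step 3. For each vertex $v$ set aside, count its neighbors in class $k$ of $\sigma'$, subtract $b|\{w:\sigma'_w=k\}|/n$, and divide by $\sqrt{b\pi_k}$. Call the resulting vector $\xi_v\in\R^q$.

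Condition on $\sigma$ and $\sigma'$ on the other vertices. The pairs $(\sigma_v,\xi_v)$ are then i.i.d. By compactness it suffices to consider sequences along which $R$ converges to a matrix with marginals $\pi$, which we again call $R$. By the central limit theorem, the law of $\xi_v$ given $\sigma_v=i$ converges to a standard Gaussian centered at
\[
y_i=\big((BR)_{ik}/\sqrt{\pi_k}\big)_{k\in[q]} .
\]
A Gaussian location mixture determines its set of means. The label of each mean is determined too, because the numbers $\sum_k\sqrt{\pi_k}\,y_i(k)=(B\pi)_i$ are known and distinct. Minimum-distance estimation over the compact set of possible $R$ therefore recovers the labeled means consistently. We classify $v$ by the Bayes rule for the mixture estimated from the other vertices set aside. Its error converges to the Bayes error of the true mixture.

The Gram matrix of the $y_i$ is $B(N_R+\pi\pi^\top)B$, where
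\[
N_R=(R-\pi\pi^\top)\diag(\pi)^{-1}(R-\pi\pi^\top)^\top .
\]
So this Bayes error is $\err(Q_{N_R})\le\err(AN_RA)$.

We have $\err(Q)<\err(0)$ whenever $Q\ne0$. Indeed, if $\pi_i$ is maximal, then some $D_{ij}$ is positive, and $P_j>P_i$ with positive probability. Since $A$ is invertible and independent of $\eta$, compactness and \eqref{eq:overlap} bound the limiting error at $v$ by $\err(0)-c''$, with $c''>0$ independent of $\eta$. By exchangeability of the vertices, $\limsup_np_G^*\le\err(0)-c''$. For small $\eta$, this is less than the limit in Step 2.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma \ref{lmm:sandwich}}

The argument is that of \cite{MNS15,MX}. With high probability, the ball of radius $t$ around a given vertex is a tree with at most $n^{0.1}$ vertices, and the label counts outside it are within $n^{0.6}$ of $n\pi$. Explore the ball one vertex at a time. Replacing the binomial offspring counts by Poisson counts costs $n^{-0.4+o(1)}$ in total variation per vertex. So the labeled ball can be coupled to the first $t$ generations of $\calT$, with failure probability $o(1)$. When the coupling succeeds, BP computes $m_t$. This proves the first claim.

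For the second, let $U$ be the ball of radius $t-1$, and reveal all labels outside $U$. This can only reduce the optimal error. The conditional law of $\sigma_U$ is proportional to the product of the priors on $U$, the edge factors meeting $U$, and the non-edge factors meeting $U$. On the event above, which is determined by the revealed data, the non-edge factors have product
\[
\exp\Big(-\sum_{v\in U}(W\pi)_{\sigma_v}+O\big(b\,|U|\,n^{-0.4}\big)\Big),
\]
uniformly in $\sigma_U$. Up to a factor $1+o(1)$, the conditional law is therefore the posterior on the tree given the labels at depth $t$. The coupling completes the proof. \qed

\subsection{Proof of Lemma \ref{lmm:gauss}}

By compactness, it suffices to consider $b\to\infty$ along a sequence of laws with $\Cov(\mu)\to N$. Put $K=B(N+\pi\pi^\top)B$. By \eqref{eq:F}, the posterior of the root is proportional to $\pi_je^{\ell_j}$, where
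\[
\ell_j=\sum_m\log\big(1+(Bm)_j/\sqrt b\big)-\sqrt b\,(B\pi)_j
\]
and the sum runs over the Poisson process \eqref{eq:intensity}. Condition on $\tau=i$ and expand the logarithm. The mean of $\ell_j$ tends to $K_{ij}-K_{jj}/2$, and the covariance of $\ell$ tends to $K$. The jumps are uniformly $O(b^{-1/2})$, so $\ell$ converges to the Gaussian law with these parameters.

This is the law of the log-likelihood vector for a mixture of standard Gaussians with means $K^{1/2}e_j$. The law of the posterior in such a mixture depends only on $\pi$ and the distances between the means. Since $\Pi K\Pi=Q_N$, it is the law of $P$ under $\E_{Q_N}$. \qed

\subsection{Proof of Lemma \ref{lmm:deriv}}

Continuity follows from dominated convergence. Let $\ell$ be Gaussian with covariance $Q$ and means $-Q_{ii}/2$. Put $z_i=\pi_ie^{\ell_i}$ and $\bar z=\sum_iz_i$. A change of measure gives $\E_Q\phi(P)=\E\Phi(z)$, where $\Phi(z)=\bar z\,\phi(z/\bar z)$. By Gaussian interpolation, the derivative in the direction $\delta$ is $\frac12\E\sum_{i,j}\delta_{ij}z_iz_j\partial_i\partial_j\Phi$. With $p=z/\bar z$ and $J=\mathrm{Id}_q-p\one^\top$, we have
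\[
\nabla^2\Phi=\bar z^{-1}J^\top\nabla^2\phi(p)J,\qquad J\diag(z)=\bar z\,C(p).
\]
This gives the general formula. Applying it to the entries of $pp^\top$ gives the derivative of $M$.

Now let $\delta=\sum_kf_kf_k^\top$ and $\phi(p)=\tr(C(p)\delta)^2$. In a direction $v\in H$, the first two derivatives of $C$ are $C'=\diag(v)-vp^\top-pv^\top$ and $C''=-2vv^\top$. Hence
\[
\tfrac12v^\top\nabla^2\phi\,v=\sum_{l,m}(f_l^\top C'f_m)^2-2v^\top\delta C\delta v .
\]
For $v=Cf_k$, the number $f_l^\top C'f_m$ is the mixed third central moment of $f_k,f_l,f_m$ under $p$. Summing over $k$ gives $T-2\tr(C\delta)^3$. \qed

\subsection{Proof of Lemma \ref{lmm:finite}}

Both $\Theta^t(0)$ and $\Theta^t(\Sigma)$ converge to $N^*$. So (b) follows from \eqref{eq:bounds} and $p_G^*\le p_G(\sBP)$.

For (c), let
\[
\Delta_t=\Cov(\overline m_t)-\Cov(m_t)=\E(\overline m_t-m_t)(\overline m_t-m_t)^\top .
\]
Let $\mu_s$ be the mixture of the laws of $m_t$ and $\overline m_t$ with weights $1-s$ and $s$. Put $g(s)=\int pp^\top\,d\BP_b(\mu_s)$, so that $\Delta_{t+1}=g(1)-g(0)$.

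The intensities \eqref{eq:intensity} are affine in $s$ and have constant total mass. Adding a point $m$ changes the posterior of the root from $p$ to $\diag(p)Wm/w$, where $w=p^\top Wm$. Differentiate the Poisson expectation in $s$, and average the factor $(Wm)_\tau$ given the other points. This gives
\[
g'(s)=\E\big[\Phi(p,\overline m_t)-\Phi(p,m_t)\big],\qquad
\Phi(p,m)=\frac{(\diag(p)Wm)(\diag(p)Wm)^\top}{w},
\]
where $p\sim\BP_b(\mu_s)$ is independent of $(m_t,\overline m_t)$.

We have $\diag(p)Wm=wp+\sqrt b\,C(p)Bm$. So, up to an affine function of $m$,
\[
\Phi(p,m)=\frac bw\,C(p)Bmm^\top BC(p).
\]
The function $b/w-1$ and its first two derivatives in $m$ are $O(b^{-1/2})$. Since $\E[\overline m_t\mid m_t]=m_t$, Taylor's formula gives
\begin{align}
\Delta_{t+1}=\int_0^1\E_{p\sim\BP_b(\mu_s)}\big[C(p)A\Delta_tA\,C(p)\big]\,ds+O\big(b^{-1/2}\tr\Delta_t\big). \label{eq:contract}
\end{align}

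Choose a norm in which $L_{N^*}$ has operator norm at most $1-2\epsilon$, for some $\epsilon>0$. For $t\ge t_0$,
\[
\Cov(m_{t_0})\preceq\Cov(\mu_s)\preceq\Cov(\overline m_{t_0}).
\]
Taking first $t_0$ and then $b_0$ large makes both ends as close to $N^*$ as we wish, for all $b\ge b_0$. Lemma \ref{lmm:gauss} and \eqref{eq:contract} then give $\|\Delta_{t+1}-L_{N^*}\Delta_t\|\le\epsilon\|\Delta_t\|$ for all $t\ge t_0$ and $b\ge b_0$. So $\Delta_t$ decays exponentially, uniformly in $b\ge b_0$. Finally,
\[
0\le\E\max_i\overline m_t(i)-\E\max_im_t(i)\le\sqrt{\tr\Delta_t}.
\]
Together with Lemma \ref{lmm:sandwich}, this shows that $\lim_np_G^*$ exists and proves (c). \qed

\end{document}
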